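# The price of an aperture: Sharp bounds on sequential photometry of Gaussian, Moffat and log-concave sources in the fine-pixel limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far aperture photometry, with well-chosen source and sky masks, can fall short of the Cramér–Rao lower bound (CRLB) for the joint estimation of flux and background. We use Poisson noise, a known point spread function (PSF), a flat unknown background and the fine-pixel limit. The masks may depend on the flux-to-background ratio. For a circular Gaussian in a concentric frame of any radius, the variance is at most 1.2277… times the CRLB, at every flux and background. The same holds for Moffat profiles of index $\beta\ge1$, with an explicit constant equal to $4/3$ at $\beta=2$. For an arbitrary log-concave PSF in a convex frame whose darker half is nearly free of starlight, the constant is 1.2277… in one dimension and 1.4035… in two. All these constants are best possible. When the background is known, we also find the sharp constants for a single aperture used at every flux.

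## 1. Introduction

The oldest way to measure a star on an array detector is to estimate the sky in one region and subtract it from the counts in another (Stetson 1987; Howell 1989). Vicuña et al. (2023, V23 hereafter) compared this sequential scheme with joint estimators of flux and background. Their joint estimators nearly attain the CRLB. In their faintest simulation, the sequential scheme has 3.3 times the CRLB variance.

That comparison uses one PSF and one pair of masks. It leaves open how much of the loss belongs to the method itself. *If the masks are chosen well, how suboptimal can sequential photometry be?*

One special case is classical. For a sky-limited Gaussian image on a known background, optimal weighting improves the signal-to-noise ratio by about 10% over the best aperture (Naylor 1998). In other regimes the evidence is numerical or empirical (Marchiori et al. 2019; Irving et al. 2026). Statistically, the sequential estimator is a grouping estimator of a regression slope (Wald 1940). Its efficiency is known for particular designs with constant noise, for example $8/9$ for a uniform design (Bartlett 1949). For unrestricted distributions, coarse quantization can cost a logarithmic factor (Bradley & Bryc 1985; Pensia et al. 2022).

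We know of no earlier sharp bound for these PSF classes that holds over all fluxes when the background must be estimated from the same finite frame. We prove that, for Gaussian and Moffat profiles in concentric frames, the classical special case is the worst one. We also identify the worst log-concave PSF in frames with enough dark sky. Both results are for the fine-pixel limit.

Section 2 sets up the problem and Section 3 gives the tools. Sections 4 and 5 contain the main theorems. Section 6 treats an aperture that does not depend on the flux. Section 7 examines the assumptions, Section 8 revisits the simulation of V23, and Section 9 concludes. Proofs are in the appendices.

## 2. Preliminaries

### 2.1. The Observation Model

A source of flux $F>0$ has a known, bounded, non-constant profile $g\ge0$ on a frame $K$, over a background $B>0$. The expected image is

$$\lambda=B+Fg .$$

The count $I(S)$ in a set $S\subset K$ is Poisson with mean $\int_S\lambda$, and disjoint sets have independent counts. We write $|S|$ for the area of $S$, and $g_S,\lambda_S$ for averages over $S$.

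With counting measure on $n$ pixels, this is the model of V23. Unless stated otherwise we use Lebesgue measure, that is, the *fine-pixel limit* at fixed background per unit area.

### 2.2. The Sequential Estimator

Given an aperture $S$ and a disjoint sky mask $R$ with $g_S\neq g_R$, sky subtraction followed by aperture correction gives

$$\hat F_{S,R}=\frac{I(S)/|S|-I(R)/|R|}{g_S-g_R},\qquad 
\operatorname{Var}\hat F_{S,R}=\frac{\lambda_S/|S|+\lambda_R/|R|}{(g_S-g_R)^2}. \tag{1}$$

This estimator is exactly unbiased for all $(F,B)$.

### 2.3. The Cramér–Rao Lower Bound

The Fisher matrix has entries $\mathcal I_{11}=\int g^2/\lambda$, $\mathcal I_{12}=\int g/\lambda$ and $\mathcal I_{22}=\int 1/\lambda$ (V23, Lemma 3.1). The joint CRLB $\sigma_F^2$ for the flux therefore satisfies

$$\frac1{\sigma_F^2}=\mathcal I_{11}-\frac{\mathcal I_{12}^2}{\mathcal I_{22}}=\min_c\int_K\frac{(g-c)^2}{\lambda}. \tag{2}$$

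The quantity we study is

$$\Gamma=\inf_{S,R}\ \frac{\operatorname{Var}\hat F_{S,R}}{\sigma_F^2}\ \ge 1 .$$

### 2.4. Reference Profiles

Let $h_\theta(r)=(1+\theta r)_+^{-1/\theta}$ and $h_0(r)=e^{-r}$. We use the pairs $(\theta,d)$ with $d=1$ and $-1\le\theta\le1$, and the pair $(0,2)$. A *reference profile* is a function $h(u)=A\,h_\theta(s\,u^{1/d})$ with $A,s>0$. Here $u$ plays the role of enclosed area. The constant

$$C_{\theta,d}=\min_{u>0}\ \frac{u\int_0^\infty h^2}{\left(\int_0^u h\right)^2} \tag{3}$$

does not depend on $A$ or $s$. Writing $C_\theta=C_{\theta,1}$, calculus gives

$$C_{-1}=\tfrac98,\quad C_0=1.2277\ldots,\quad C_{1/2}=\tfrac43,\quad C_1=1.544\ldots,\quad C_{0,2}=1.4035\ldots$$

Explicitly, $C_0=e^{2s}/(8s)$ at the positive root of $e^s=1+2s$, and $C_{0,2}=e^{2s}/(8s^2)$ at the positive root of $e^s=1+s+s^2$.

Put $\zeta_\theta(w)=(w^{-\theta}-1)/\theta$ and $\zeta_0(w)=-\ln w$. The class $\mathcal P(\theta,d)$ consists of the bounded, integrable, nonincreasing, nonzero functions $w\ge0$ on $(0,\infty)$ for which $\zeta_\theta(w(r^d))$ is convex in $r$ wherever $w>0$. For a reference profile this function is affine.

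## 3. Splitting the Joint CRLB at an Isophote

For a level $\ell>0$, define

$$z=1-\ell/\lambda,\qquad d\nu=\lambda\,dx .$$

A weight function $a=\alpha\mathbf 1_S-\omega\mathbf 1_R$ with $\alpha,\omega>0$ is *balanced* if $\alpha|S|=\omega|R|$.

**Lemma 3.1.** *For every level $\ell$ and every balanced $a$,*

$$\frac{F^2}{\sigma_F^2}\le\int z^2\,d\nu,\qquad \frac{F^2}{\operatorname{Var}\hat F_{S,R}}\ge\int(2az-a^2)\,d\nu .$$

The problem thus separates into a bright side, $z>0$, and a dark side, $z<0$, linked only by the balance condition. Each side is a problem of approximating a profile by one step.

**Lemma 3.2.** *Let $w\in\mathcal P(\theta,d)$ have mean $m$ on $(0,u_0)$.*

*(i) Let $h$ be a reference profile with the same mean on $(0,u_0)$, with $h(u_0)>0$ and $w(u_0+)\le h(u_0)\le w(u_0-)$. Then $\int w\le\int h$ and $\int w^2\le\int h^2$.*

*(ii) If $w(u_0+)\le m/2\le w(u_0-)$, then $\int w^2\le C_{\theta,d}\,u_0m^2$. This applies in particular when $u_0$ maximizes $(\int_0^uw)^2/u$.*

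Taking $w=h_0$ in (ii) shows that $C_0\le C_\theta$ for $\theta\ge0$. Lower bounds on $\Gamma$ come from faint sources.

**Lemma 3.3.** *On any frame, discrete or continuous,*

$$\liminf_{F\to0}\Gamma\ \ge\ \frac{\int_Kg^2-(\int_Kg)^2/|K|}{\sup_{T\subset K}|T|\,g_T^2}.$$

*On the right, $g$ may be replaced by $c-g$ for any constant $c\ge\sup g$.*

The three lemmas are proved in Appendix A.

## 4. Gaussian and Moffat Profiles in Frames of Any Radius

Write a circular profile as a function of $u=\pi r^2$. The ratio $gg''/g'^2$ equals $1$ for a Gaussian. It equals $1+1/\beta$ for the Moffat profile $(1+r^2/r_0^2)^{-\beta}$.

**Theorem 4.1.** *Let $K$ be a disc of any radius centred on the source, in the fine-pixel limit. Let $0\le\theta\le1$, and suppose that $g(u)$ is positive and $C^2$, with $g'<0$ and*

$$1\le \frac{gg''}{g'^2}\le1+\theta .$$

*Then for every $F,B>0$ there are a central disc $S$ and an outer annulus $R$ such that*

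$$\operatorname{Var}\hat F_{S,R}\le C_\theta\,\sigma_F^2 .$$

*The constant is best possible. The supremum of $\Gamma$ over $F$, $B$ and the frame radius is $C_0$ for the Gaussian, and $C_{1/\beta}$ for the Moffat profile of index $\beta\ge1$.*

The proof is in Appendix B.

Interpretation of Theorem 4.1:

- For a Gaussian, the standard deviation of the best aperture measurement exceeds the joint CRLB by less than 11%. For $\beta=2$ it exceeds it by less than 16%.
- The frame need not reach the sky. It may be smaller than the seeing disc, and the star may dominate every point of it.
- The masks depend on $F/B$, but an error in this ratio causes no bias. If the ratio is wrong by a factor $k\ge1$, the bound grows by at most $k$. This is because (1) and $\sigma_F^2$ are both nondecreasing in $F$ and $B$, and homogeneous of degree one.

## 5. Log-concave Profiles

The next result needs no symmetry of the PSF or of the frame. It requires instead that the frame contain some sky.

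**Theorem 5.1.** *Let $K\subset\mathbb R^d$, $d\in\{1,2\}$, be bounded and convex, in the fine-pixel limit. Let $g$ be log-concave, and suppose that*

$$g\le g_K/500\quad\text{on at least half of }K. \tag{4}$$

*Then $\Gamma\le C_{0,d}$ for every $F,B>0$. If $d=2$ and $g$ is a Gaussian, possibly elliptical, with centre in $K$, then $\Gamma\le C_0$.*

*These constants are best possible. They are approached by faint sources in large frames, with $g=e^{-|x|}$ in the first statement and with the Gaussian in the second.*

The proof is in Appendix C.

Under these assumptions, no planar log-concave PSF costs more than 18.5% in standard deviation. Condition (4) is mild for rapidly decaying profiles. In the baseline and TESS-like geometries of V23, the median of the continuous profile is below $10^{-4}g_K$.

## 6. One Aperture for Every Flux

When the background is known, the dependence on $F/B$ can be removed cheaply. The estimator is then $\hat F_S=(I(S)-B|S|)/\int_Sg$, the CRLB is $1/\mathcal I_{11}$, and the frame may be unbounded. For a reference profile with $0\le\theta<1$, define

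$$\bar C_{\theta,d}=\min_{u>0}\ \max\left\{\frac{\int_0^\infty h}{\int_0^uh},\ \frac{u\int_0^\infty h^2}{(\int_0^uh)^2}\right\}. \tag{5}$$

Let $\kappa\in(0,1)$ be the ratio of $h(u)$ to the mean of $h$ on $(0,u)$ at the minimizer.

**Theorem 6.1.** *Suppose that $B$ is known and that the decreasing rearrangement of $g$ lies in $\mathcal P(\theta,d)$, with $0\le\theta<1$. In the fine-pixel limit, an aperture $S$ maximizing $|S|^{-\kappa}\int_Sg$ satisfies*

$$\operatorname{Var}\hat F_S\le \bar C_{\theta,d}/\mathcal I_{11}\qquad\text{for all }F,B>0 .$$

*For the reference profile, no fixed aperture achieves a smaller constant.*

The proof is in Appendix D. For a continuous PSF, the aperture ends where the brightness falls to $\kappa$ times its mean inside.

| PSF | $(\theta,d)$ | Tuned constant $C$ | Fixed constant $\bar C$ | $\kappa$ |
|---|---|---|---|---|
| 2D Gaussian; 1D log-concave | $(0,1)$ | 1.228 | 1.255 | 0.406 |
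| Moffat, $\beta=2$ | $(1/2,1)$ | 4/3 | 3/2 | 1/3 |
| 2D log-concave | $(0,2)$ | 1.404 | 1.483 | 0.392 |

## 7. The Role of the Assumptions

Let $\psi(x)=(x+\delta)^{-1/2}$ on $(0,1)$. Then $\int\psi^2\ge\ln(1/\delta)$, while $|T|\psi_T^2\le4$ for every $T$. Lemma 3.3 gives $\liminf_{F\to0}\Gamma\ge\frac14\ln(1/\delta)-1$ in each of the following cases.

- Take $g=\psi$, extended by zero to $K=(0,2)$. This satisfies (4), so log-concavity cannot be dropped from Theorem 5.1.
- Take $g=\delta^{-1/2}-\psi$ on $K=(0,1)$. This is log-concave, so (4) cannot be dropped either.

Fine pixels also matter. For a fixed image, binning can only raise the CRLB, and masks can be approximated by unions of small pixels. Our bounds therefore hold for the upper limit of $\Gamma$ as the pixel size tends to zero. They can fail for coarse pixels. Consider the pixel profile $(p,1,p)$ with $p=(\sqrt3-1)/2$, surrounded by many blank pixels. The lower bound of Lemma 3.3 then tends to $3-\sqrt3>C_0$.

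On any pixel array, however, the loss is at most logarithmic. The following is a photometric translation of a correlation inequality of Bradley & Bryc (1985). Appendix E includes a proof.

**Proposition 7.1.** *For any non-constant profile on $n$ pixels with $\sum_ig_i=1$,*

$$\Gamma-\tfrac12\ln\Gamma\le1+\tfrac12\ln\left[\sigma_F^2\left(\frac1F+\frac1{nB}\right)\right].$$

## 8. A Comparison on the TESS-like Array

V23 simulate an $11\times11$ array with $B=113.04$ per pixel and a Gaussian of FWHM 1.88 pixels. Their aperture is the central $5\times5$ block, and their sky mask is the outermost ring.

Take instead the central $3\times3$ block, which holds 88.3% of the light. For the sky, take all 96 pixels outside the $5\times5$ block. The table gives the ratio of the variance to the CRLB. The CRLB and the middle column are converted from Table 3 of V23, and the last column is computed from (1).

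| $F$ | Masks of V23 | Masks above |
|---|---|---|
| 12600 | 1.15 | 1.06 |
| 3000 | 1.64 | 1.04 |
| 250 | 3.33 | 1.18 |

These pixels are coarse, so this is a direct calculation and not an application of Theorem 5.1. It shows that most of the reported loss comes from the choice of masks.

## 9. Summary, Conclusions and Future Work

In the fine-pixel limit, and under the shape and frame conditions of Theorems 4.1 and 5.1, sequential photometry with suitable masks loses only a small constant factor against the joint CRLB. We have determined that factor exactly. Estimating the sky from the same frame does not make the worst case any worse, and neither does source shot noise.

### 9.1. Future Work

Two problems remain open here. One is to find the sharp constants for log-concave PSFs at arbitrary pixel size. The other is to extend Theorem 6.1 to an unknown background in a finite frame.

## Appendix A. Proof: The Lemmas of Section 3

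**Lemma 3.1.** The first inequality is (2) with $\ell=B+Fc$. For the second, balance means $\int a\,dx=0$, so $\int az\,d\nu=F\int ag$. By (1),

$$\frac{F^2}{\operatorname{Var}\hat F_{S,R}}=\frac{(\int az\,d\nu)^2}{\int a^2d\nu}\ge\int(2az-a^2)\,d\nu. \qquad\blacksquare$$

**Lemma 3.2.** We use a sign-change argument of the kind found in Karlin & Novikoff (1963).

(i) The difference $\Delta=\zeta_\theta(w)-\zeta_\theta(h)$ is convex in $r=u^{1/d}$, and $\Delta(u_0-)\le0$. Since the means agree, $\Delta\le0$ at some earlier point too. Hence there is $u_1\in[0,u_0)$ with $w<h$ on $(0,u_1)$ and $w\ge h$ on $(u_1,u_0)$. Put $c=(w+h)(u_1+)$. As $w+h$ is nonincreasing,

$$\int_0^{u_0}(w^2-h^2)=\int_0^{u_0}(w-h)(w+h-c)\le0 .$$

It remains to show that $w\le h$ beyond $u_0$. If $w$ is positive somewhere beyond $u_0$, then it is continuous at $u_0$, so $\Delta(u_0)=0$. Convexity then gives $\Delta\ge0$ to the right of $u_0$, with $\zeta_\theta(h)$ continued as an affine function. Thus $w\le h$ there.

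(ii) Scale a reference profile so that (3) is attained at $u_0$ and its mean on $(0,u_0)$ is $m$. The first-order condition in (3) is $h(u_0)=m/2$, so (i) applies. At a maximizer of $(\int_0^uw)^2/u$, the one-sided derivatives give $w(u_0+)\le m/2\le w(u_0-)$. ∎

**Lemma 3.3.** By (1) and $g\ge0$,

$$\frac{B}{\operatorname{Var}\hat F_{S,R}}\le\frac{(g_S-g_R)^2}{1/|S|+1/|R|}\le\sup_T|T|g_T^2 .$$

By (2), $B/\sigma_F^2\to\int g^2-(\int g)^2/|K|$ as $F\to0$. This limit and the middle expression above are unchanged by $g\mapsto c-g$. ∎

## Appendix B. Proof: Gaussian and Moffat Profiles

### B.1. The Optimal Masks

Identify the frame with $0\le u\le U$. Take $S=[0,u_1]$ and $R=[u_2,U]$, where $0<u_1\le u_2<U$. By (1),

$$J:=\frac{F^2}{\operatorname{Var}\hat F_{S,R}}=\min_\ell\left[\frac{(\int_S(\lambda-\ell))^2}{\int_S\lambda}+\frac{(\int_R(\lambda-\ell))^2}{\int_R\lambda}\right].$$

Since $J\to0$ when either mask shrinks to nothing, $J$ attains its maximum. Fix maximizing masks and the minimizing level $\ell\in(\lambda_R,\lambda_S)$. Put

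$$\alpha=1-\ell/\lambda_S,\qquad\omega=\ell/\lambda_R-1 .$$

These are the $\nu$-means of $|z|$ on $S$ and on $R$. Stationarity in $\ell$ is the balance condition $\alpha|S|=\omega|R|$. Also $J=P_++P_-$, where $P_+=\alpha^2\nu(S)$ and $P_-=\omega^2\nu(R)$.

Differentiation gives

$$\partial_{u_1}J=\lambda(u_1)\,\alpha\,\big(2z(u_1)-\alpha\big),\qquad \partial_{u_2}J=\lambda(u_2)\,\omega\,\big(2z(u_2)+\omega\big).$$

Either mask can always be shrunk, so $z(u_1)\ge\alpha/2$ and $z(u_2)\le-\omega/2$. Hence $u_1<u_2$, the maximum is interior, and

$$z(u_1)=\alpha/2,\qquad z(u_2)=-\omega/2 . \tag{6}$$

Let $\rho_\pm=\int z_\pm^2\,d\nu/P_\pm$, where $z_\pm$ are the positive and negative parts of $z$. By Lemma 3.1 it suffices to prove

$$\rho:=\frac{\rho_+P_++\rho_-P_-}{P_++P_-}\le C_\theta .$$

### B.2. The Two Sides

On each side, regard $|z|$ as a decreasing function $w$ of accumulated $\nu$-mass. The mass is counted from the centre on the bright side and from the rim on the dark side. Put

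$$M=\left|\frac{d\nu}{d\ln|z|}\right|=\frac{\lambda^2|\lambda-\ell|}{\ell\,|\lambda'|},\qquad E=\frac{d\ln M}{d\ln|z|}.$$

The derivative of $\zeta_\vartheta(w)$ with respect to the mass is $w^{-\vartheta}/M$. So $w\in\mathcal P(\vartheta,1)$ whenever $E\ge-\vartheta$. By (6) and Lemma 3.2(ii),

$$E\ge-\vartheta\ \text{ on one side}\quad\Longrightarrow\quad\rho_\pm\le C_\vartheta\ \text{ for that side}. \tag{7}$$

Let $\xi=\lambda/\ell$, $b=B/\ell<1$ and $\chi=gg''/g'^2$. Using $d\ln|\lambda'|/d\lambda=\chi/(\lambda-B)$, we find

$$E=3\xi-2-\chi\,\frac{\xi(\xi-1)}{\xi-b}.$$

On the bright side $\xi>1$, so $E\ge(2-\theta)\xi-2\ge-\theta$. Hence $\rho_+\le C_\theta$.

On the dark side $b<\xi<1$, and $\chi\ge1$ gives

$$E\ge\frac{2\xi^2-(1+3b)\xi+2b}{\xi-b}\ge2\xi-1 . \tag{8}$$

The quadratic has discriminant $(1-b)(1-9b)$. If $b\ge1/9$, then $E\ge0$ and $\rho_-\le C_0\le C_\theta$, which proves the bound.

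### B.3. The Source-dominated Case

Let $b<1/9$. The dark side can now be less efficient, and we show that the bright side compensates. On the bright side, $\chi\le2$ and $\xi/(\xi-b)<9/8$ give

$$E-1=(\xi-1)\left(3-\frac{\chi\xi}{\xi-b}\right)\ge0 .$$

Hence $\rho_+\le9/8$.

We next bound the share of the dark side. Put $X=\alpha/(1-\alpha)$ and $Y=\omega/(1+\omega)$. Then $P_+=\ell\alpha|S|X$ and $P_-=\ell\omega|R|Y$, so $P_-/P_+=Y/X$. By (6),

$$\lambda_S/\lambda(u_1)=1+X/2,\qquad\lambda_R/\lambda(u_2)=1-Y/2 .$$

Since $\chi\ge1$, $g$ is log-convex in $u$, and therefore so is $\lambda$. Thus there is $s>0$ with $|(\ln\lambda)'|\ge s$ on $S$ and $|(\ln\lambda)'|\le s$ on $R$. Jensen's inequality gives

$$\ln(1+X/2)\ge s|S|/2,\qquad\ln(1-Y/2)\ge-s|R|/2 .$$

Combining these with balance,

$$\frac{X}{1+X}\ln\Big(1+\frac X2\Big)\ \ge\ -\frac{Y}{1-Y}\ln\Big(1-\frac Y2\Big). \tag{9}$$

In particular $X^2/(1+X)\ge Y^2/(1-Y)=\omega^2/(1+\omega)$. Hence $X\ge\omega$ and $P_-/P_+\le1/(1+\omega)$.

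Convexity of $\lambda$ also gives $\lambda_R\le(\lambda(u_2)+\lambda(U))/2$. So throughout the frame

$$\xi\ge\frac{2}{1+\omega}-\frac1{1+\omega/2}=\frac1{(1+\omega)(1+\omega/2)} .$$

We now apply (7) and (8) in three ranges.

* **$\omega\le1/2$.** Here $\xi>1/2$, so $\rho_-\le C_0$ and $\rho\le C_0$.
* **$1/2<\omega\le4/3$.** Here $\xi\ge9/35>1/4$, so $\rho_-\le4/3$. Also $P_-/P_+\le2/3$. Therefore $\rho\le29/24<C_0$.
* **$\omega>4/3$.** Here $\rho_-\le C_1<1.55$ and $Y>4/7$. We claim that $Y/X\le3/10$. Otherwise (9) would hold with $X$ replaced by $10Y/3$, since its left side increases in $X$. After this replacement and division by $Y^2$, the left side decreases in $Y$ and the right side increases. The inequality would then hold at $Y=4/7$. But $\frac{40}{61}\ln\frac{41}{21}<0.44<\frac43\ln\frac75$. This proves the claim, and $\rho\le(1.125+0.465)/1.3<1.224<C_0$.

### B.4. Sharpness

As functions of $u$, the Gaussian and Moffat profiles are reference profiles with $d=1$. As $U\to\infty$, the lower bound in Lemma 3.3 tends to $C_\theta$. ∎

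## Appendix C. Proof: Log-concave Profiles

Choose the unit of area so that $|K|=1$. Replace $g$ by its decreasing rearrangement on $(0,1)$, extended by zero. Intervals in $u$ then correspond to masks in $K$.

By the Brunn–Minkowski inequality, $|\{x\in K:g>e^{-s}\}|^{1/d}$ is concave in $s$ where it is positive. Hence $g\in\mathcal P(0,d)$. For a planar Gaussian, first make the isophotes circular by a linear map. The derivative of this area in $s$ is then proportional to the angle of the isophote lying in $K$. That angle is nonincreasing when $K$ is convex and contains the centre. So a Gaussian lies in $\mathcal P(0,1)$.

It therefore suffices to prove $\Gamma\le C_{0,d}$ for $g\in\mathcal P(0,d)$ satisfying (4).

### C.1. The Aperture at a Given Level

Fix $\ell\in(B,\sup\lambda)$ and put $\varphi=(\lambda-\ell)_+$. The functions $\varphi$, $w=\varphi/\sqrt{\varphi+\ell}$ and $z_+=\varphi/(\varphi+\ell)$ all lie in $\mathcal P(0,d)$. Indeed, $\ln(e^s-c)$ and $s-\gamma\ln(e^s+\ell)$ are increasing and concave in $s$ for $c>0$ and $0\le\gamma\le1$.

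Let $m(u)$ be the mean of $\varphi$ on $(0,u)$, and set

$$\alpha=\frac{m}{m+\ell},\qquad P(u)=\frac{u\,m^2}{m+\ell}.$$

The derivative $P'$ has the sign of $2z_+-\alpha$. Where $\varphi>0$, this is the sign of $1-(\ell/m)(m/\varphi-2)$.

The ratio $m/\varphi=\int_0^1\varphi(su)/\varphi(u)\,ds$ is nondecreasing, because $\ln\varphi(r^d)$ is concave and nonincreasing. Also $\ell/m$ increases strictly once $m>\varphi$. Thus $P$ has a unique maximizer $u_\ell$, and it lies in the closed support of $\varphi$. By uniqueness and the joint continuity of $P$, it depends continuously on $\ell$.

Take $S=(0,u_\ell)$ and $\alpha=\alpha(u_\ell)$. We need two estimates.

First, $x\mapsto x/\sqrt{x+\ell}$ is concave, so $P(u)\ge(\int_0^uw)^2/u$ by Jensen's inequality. Lemma 3.2(ii), applied to $w$, gives

$$\int_S(2\alpha z-\alpha^2)\,d\nu=P(u_\ell)\ge\frac1{C_{0,d}}\int z_+^2\,d\nu . \tag{10}$$

Second, $z_+(0+)\ge\alpha$ and $z_+(u_\ell+)\le\alpha/2$. Log-concavity then gives $z_+(s^du_\ell)\le\alpha2^{-s}$ for $s>1$. Jensen's inequality gives $\int_Sz\,du\le\alpha|S|$. Therefore

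$$\int z_+\,du\le\alpha|S|\Big(1+\int_1^\infty d\,s^{d-1}2^{-s}\,ds\Big)\le4.53\,\alpha|S| . \tag{11}$$

For the rest of the proof, write

$$f=Fg,\quad N=\int f,\quad D=(\tfrac12,1),\quad f_0=\sup_Df\le \frac N{500},\quad\lambda_0=B+f_0 .$$

Also put $q=f/\lambda$, $\bar q=\int q\,du$ and $q_0=f_0/\lambda_0$.

### C.2. The Case $\bar q\le20q_0$

Pointwise, $\min(f,\lambda_0)\le2\lambda_0q$. Hence $\int\min(f,\lambda_0)\le40f_0<N$. So $S'=\{f>\lambda_0\}$ has area in $(0,\frac12]$, and it is disjoint from $D$.

Take the balanced weight $a=\mathbf 1_{S'}-2|S'|\mathbf 1_D$ and the level $\ell=B$. Then

$$\begin{aligned}\int(2az-a^2)\,d\nu&=\int(2a-a^2)\lambda\ \ge\ \int_{S'}f+B|S'|-3\lambda_0|S'|\\ &\ge N-2\int\min(f,\lambda_0)-f_0\ \ge\ N-81f_0\ \ge\ 0.838\,N .\end{aligned}$$

On the other hand, $\int z^2d\nu=\int f^2/\lambda\le N$. Lemma 3.1 gives $\Gamma<1.2<C_0$.

### C.3. The Case $\bar q>20q_0$

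Parametrize the level by $p=1-B/\ell\in[\bar q/4,\sup q)$, so that $z=(q-p)/(1-p)$. Use the aperture of C.1, and set

$$y=\frac p{1-p},\qquad\omega=\frac y{1.35},\qquad R=\{z\le-\omega/2\}.$$

On the dark side, $\tau=|z|/\omega$ lies in $[0,1.35]$. On $D$ we have $q\le q_0<p/5$, so $\tau\in[1.08,1.35]$ there. In particular $D\subset R$.

**A balanced level exists.** At $p=\bar q/4$,

$$(1-p)\int z_+\,du=\bar q-p+\int(p-q)_+\,du\ge3p+\tfrac12\cdot\tfrac45p=3.4\,p .$$

By (11), $\alpha|S|\ge0.75\,y>\omega\ge\omega|R|$. As $p\uparrow\sup q$, we have $\alpha|S|\to0$, while $\omega|R|\ge\omega/2$ stays bounded away from zero.

Both quantities are continuous in $p$. For $|R|$, this holds because a function in $\mathcal P(0,d)$ has no flat piece strictly between zero and its supremum. So some level is balanced, and we fix it.

**The dark side is efficient.** Let $\eta=0.815>1/C_0$ and $k(\tau)=(2\tau-1)_+-\eta\tau^2$. Then

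$$\int_{z<0}(2az-a^2-\eta z^2)\,d\nu=\ell\omega^2\int_{z<0}\frac{k(\tau)}{1+\omega\tau}\,du . \tag{12}$$

The function $k$ is concave for $\tau\ge\frac12$. Moreover $k(\frac12)=-\eta/4$, and both $k(1.08)$ and $k(1.35)$ exceed $\eta/4$. So on $D$ the last integrand is at least $(\eta/4)/(1+1.35\,\omega)$.

On the rest of the dark side it is at least $-(\eta/4)/(1+\omega/2)$. For $\tau\ge\frac12$ this follows from concavity. For $\tau\le\frac12$ it follows because $\tau^2/(1+\omega\tau)$ increases.

Balance gives $|S|\ge\alpha|S|=\omega|R|\ge\omega/2$. So the dark side outside $D$ has area at most $(1-\omega)/2$. The last integral in (12) is therefore at least

$$\frac\eta8\left[\frac1{1+1.35\,\omega}-\frac{1-\omega}{1+\omega/2}\right]\ge0 .$$

Adding (10) and applying Lemma 3.1 gives $\Gamma\le C_{0,d}$.

### C.4. Sharpness

The rearrangement of $e^{-|x|}$ on $\mathbb R^d$ is a reference profile for $(0,d)$. That of a planar Gaussian is one for $(0,1)$. On large centred balls both satisfy (4), and the lower bound in Lemma 3.3 tends to the stated constant. ∎

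## Appendix D. Proof: One Aperture for Every Flux

Let $a=g/(\lambda\mathcal I_{11})$, so that $\int ag=1$. By the Cauchy–Schwarz inequality,

$$\frac1{\mathcal I_{11}}=F\int a^2g+B\int a^2\ge\frac F{\int g}+\frac B{\int g^2}.$$

With $G=\int_Sg$, we have $\operatorname{Var}\hat F_S=F/G+B|S|/G^2$. Hence

$$\sup_{F,B}\ \mathcal I_{11}\operatorname{Var}\hat F_S=\max\left\{\frac{\int g}{G},\ \frac{|S|\int g^2}{G^2}\right\}. \tag{13}$$

The two values are approached as $F/B\to\infty$ and as $F/B\to0$, by monotone convergence.

Pass to the decreasing rearrangement. A maximizer $u_0$ of $u^{-\kappa}\int_0^ug$ exists, because $g$ is bounded and integrable. It satisfies $g(u_0+)\le\kappa m\le g(u_0-)$, where $m$ is the mean of $g$ on $(0,u_0)$.

Scale a reference profile so that (5) is attained at $u_0$ with mean $m$. Then $h(u_0)=\kappa m$, and Lemma 3.2(i) bounds (13) by $\bar C_{\theta,d}$. For $g=h$, (13) is at least $\bar C_{\theta,d}$ for every $S$, because $G\le\int_0^{|S|}h$. ∎

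## Appendix E. Proof: Arbitrary Profiles on a Pixel Array

Let $\mu=F+nB$, and draw a pixel with probability $\lambda_i/\mu$. The variable $q=Fg/\lambda\in[0,1]$ has mean $t=F/\mu$. Let $V$ be its variance. Inverting the Fisher matrix gives

$$\sigma_F^2=\frac{F^2}\mu\left(1+\frac{(1-t)^2}V\right). \tag{14}$$

When $R=K\setminus S$, the estimator (1) attains the CRLB of the image pooled into two pixels. Its variance is therefore (14) with $V$ replaced by

$$\frac{(\mathbb E[(q-t)\mathbf 1_S])^2}{\mathbb P(S)(1-\mathbb P(S))}.$$

Let $M\le V\le t(1-t)$ be the maximum of this quantity over $S$. Let $\Gamma'\ge\Gamma$ be the corresponding variance ratio.

Put $G(v)=\int_0^v(q^*-t)$, where $q^*$ is the decreasing quantile function of $q$. Then $G$ is concave and piecewise linear, and

$$G(v)\le\bar G(v):=\min\left\{(1-t)v,\ \sqrt{Mv(1-v)},\ t(1-v)\right\}.$$

This holds at the breakpoints by the definition of $M$ and the bounds $0\le q\le1$. It holds between them by concavity of $\bar G$.

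Both functions vanish at $0$ and $1$, and $\bar G'+G'$ is nonincreasing. Integration by parts therefore gives

$$V=\int G'^2\le\int\bar G'^2=M\left(1+\tfrac12\ln\frac{t(1-t)}M\right).$$

By (14), $\Gamma'\le V/M$ and $t(1-t)/M\le\Gamma'\sigma_F^2/(F(1-t))$. This proves the proposition for $\Gamma'$. It follows for $\Gamma$, since $x-\frac12\ln x$ increases for $x\ge1$. ∎

## References

- Bartlett, M. S. 1949, Biometrics, 5, 207
- Bradley, R. C., & Bryc, W. 1985, J. Multivariate Anal., 16, 335
- Howell, S. B. 1989, PASP, 101, 616
- Irving, Z. A., et al. 2026, arXiv:2607.14014
- Karlin, S., & Novikoff, A. 1963, Pacific J. Math., 13, 1251
- Marchiori, V., et al. 2019, arXiv:1906.00892
- Naylor, T. 1998, MNRAS, 296, 339
- Pensia, A., Jog, V., & Loh, P.-L. 2022, arXiv:2206.02765
- Stetson, P. B. 1987, PASP, 99, 191
- Vicuña, M. L., Silva, J. F., Mendez, R. A., Orchard, M. E., Espinosa, S., & Tregloan-Reed, J. 2023, arXiv:2311.12142 (V23)
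- Wald, A. 1940, Ann. Math. Statist., 11, 284
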